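# Identifiability of SIR Epidemics on Networks with Unknown Time-Varying Infection Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the discrete-time networked SIR (susceptible-infected-recovered) model with constant healing rates, in which the matrix of infection rates combines $m$ fixed layers with weights that change daily. The layers, weights, healing rates, initial state and testing delays are all unknown, and only some nodes report cases. The delay laws have rational generating functions of bounded degree.

Under explicit nondegeneracy conditions, and for almost every sequence of weights, we prove that a finite noise-free record determines the delay laws and all healing rates. It also determines the infection rates and states of the entire network from some day on, which is the first day for almost every initial state. Uniqueness holds up to node labels and scales, among all models with no more nodes and layers. The conditions hold for almost all layers once $m+1$ nodes are tested, whereas $m$ tested nodes generically determine none of the constant parameters. For generic networks with known delays, polynomially many days suffice. Finally, if every node of a connected symmetric network with at least three nodes is tested and every edge weight varies generically, the susceptible levels are identifiable exactly when the graph is bipartite.

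## I. Introduction

A fall in reported cases has two possible explanations. The population may be running out of susceptible individuals, or transmission may have weakened through season, behavior or mutation. The two lead to opposite forecasts once restrictions are lifted. In a single population they cannot be separated: on a finite interval, infinitely many time-varying transmission rates fit the same infection curve [2].

Zhang, Leung, Butler and Paré [1], building on [3], meet this obstacle on networks. They allow time-varying rates and estimate each node's state by inverting a geometric testing delay. Their estimator needs tests at every node, known testing probabilities and a guess of the initial state. By [1, Prop. 1], the resulting error in the susceptible proportion never decays. Their eradication law also needs the infection rates.

We show that the network itself can remove these requirements. Suppose that the infection rates are driven by $m$ unknown signals, such as transmissibility or the intensities of contact at home, school and work. Then $m$ tested nodes are used up in tracking the signals, and one more node supplies one constraint per day. We prove that these constraints determine the whole model, including nodes that are never tested.

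Earlier network results estimate constant rates on a known graph [4], [5], or reconstruct a static graph from the trajectories of all nodes [6]. The procedures in [7], [8] allow time-varying parameters, but they test local identifiability of one given model at a time. Hidden parts of nonlinear networks have been identified from chosen inputs, on known acyclic graphs [9] and in neural networks [10]. The closest results with unknown inputs concern linear systems. They cover finite impulse response channels with more outputs than inputs [11], [12], whose coprimality conditions resemble ours, and fully observed systems with sparse inputs [13]. We know of no global result for nonlinear networks of arbitrary size in which the graph, the inputs and the sensor dynamics are all unknown.

Our use of fields follows the algebraic approach to identifiability [14]. We also borrow Zariski closures of reachable sets from [15] and conjugation by the drift from [16].

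### A. Paper Contributions

All results concern constant healing rates. The positive results assume noise-free data unless noise is mentioned, and they hold for almost every sequence of signals.

- If no nodes are idle or duplicated and the tested set has one node to spare, we identify the delay laws and susceptible levels of the tested nodes up to scale. No bound on the size of the network is needed; see Theorem 1.
- Under coprimality, connectivity and observability conditions, a finite record identifies the whole time-varying network from some day on, up to labels and scales, among models of no greater size; see Theorem 2. For generic networks with known delays, $O(m^2n^4\log(m+1))$ days suffice on $n$ nodes; see Theorem 3.
- We show that the generic requirement of $m+1$ tested nodes is sharp, and we settle the identifiability of susceptible levels on fully tested symmetric networks with freely varying edges; see Proposition 2 and Corollary 4.

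### B. Paper Outline

Section II gives the model and the questions. Section III shows that a few signals excite all distinct nodes independently. Section IV proves the identification theorems, and Section V gives their limits. Section VI treats the example network of [1], and Section VII concludes.

### C. Notation

We write $[n]=\{1,\dots,n\}$ and let $e_j$ be the $j$th unit vector. A set used as a subscript selects rows. For a vector $d$ and an integer vector $a$, we put $d^a=\prod_j d_j^{a_j}$.

Numbers are *independent over* a field $\mathbb K\subset\mathbb C$ if they satisfy no nonzero polynomial with coefficients in $\mathbb K$. Transcendence degree is written $\operatorname{trdeg}$. If $v$ is independent over $\mathbb K$, then any polynomial relation over $\mathbb K$ that holds at $v$, such as an upper bound on a rank, holds for all values of $v$. We call this *substitution*. A *constructible* condition is a finite Boolean combination of polynomial equations.

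## II. Model and Problem Formulation

Let $s_i(k)$ and $x_i(k)$ be the susceptible and infected proportions at node $i\in[n]$ on day $k\ge0$. With the sampling time absorbed into the rates, the model of [1] reads

$$
\begin{aligned}
\lambda(k)&=B(k)x(k), & \iota(k)&=S(k)\lambda(k),\\
s(k+1)&=s(k)-\iota(k), & x(k+1)&=Dx(k)+\iota(k).
\end{aligned}\tag{1}
$$

Here $S=\operatorname{diag}(s)$, $\lambda_i$ is the daily probability of infection, and $\iota_i$ is the proportion newly infected. Also $D=\operatorname{diag}(d)$ with $d_i=1-\gamma_i$, where $\gamma_i$ is the healing rate. We take

$$
B(k)=\sum_{l=1}^m u_l(k)A_l,\qquad F(x)=[\,A_1x\ \cdots\ A_mx\,],\tag{2}
$$

so that $\lambda(k)=F(x(k))u(k)$. We call the $A_l$ *layers* and the $u_l$ *signals*. There is an edge from $j$ to $i$ if $(A_l)_{ij}\ne0$ for some $l$.

Only the nodes in a set $O\subseteq[n]$ are tested. After a known fixed lag is removed, their expected daily proportions of confirmed cases are

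$$
c_i(k)=b_i+\sum_{t=0}^k\pi_i(k-t)\,\iota_i(t),\qquad i\in O.\tag{3}
$$

The delay law $\Pi_i(z)=\sum_t\pi_i(t)z^t$ is a ratio of two polynomials of degree at most $\nu$, neither of which vanishes at $0$ or $1$. The detected fraction is $\Pi_i(1)$, and $b_i$ is a constant background of false positives. The geometric delay of [1] is the case $\Pi_i(z)=p_i/(1-(1-p_i)z)$ and $b_i=0$.

**Definition 1.** A *model* $M$ consists of real signals and a real vector $\theta$ that lists the layers, $d$, $s(0)$, $x(0)$, the $b_i$, and the coefficients of the polynomials defining the $\Pi_i$. We require $d\in(0,1)^n$ and $s_i(k)\ne0$ for all $i,k$.

No other sign conditions are needed. Models with fewer layers are included by taking some $A_l=0$.

Three operations leave the data unchanged. One may change the basis of the layers and transform the signals accordingly. One may *relabel* the untested nodes. One may also *rescale* node $j$, by multiplying $s_j$ and $x_j$ by some $\kappa_j\ne0$ and dividing column $j$ of every layer, and $\Pi_j$ if $j\in O$, by $\kappa_j$.

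The following assumptions concern only the true model.

**Assumption 1.** The numbers $u_l(k)$, $l\in[m]$, $k\ge0$, are independent over $\mathbb Q(\theta)$.

**Assumption 2.** Any two of the sequences $0,\lambda_1(k),\dots,\lambda_n(k)$ differ for infinitely many $k$.

**Assumption 3.**

(a) The $m\times m$ minors of $F_O(x)$, as polynomials in $x$, have greatest common divisor $1$.

(b) Every untested node has a directed path to $O$.

(c) No $\delta\ne0$ satisfies $A_lD^k\delta=0$ for all $l$ and all $k\ge0$.

**Remark 1.** For each $\theta$, Assumption 1 holds almost surely if the signals are random and every finite set of their values has a joint density. For example, any nominal history perturbed by arbitrarily small independent continuous noise qualifies.

Assumption 2 holds if the rows of $F(x(0))$ are distinct and nonzero. In that case each row of $F(D^kx(0))$, and each difference of two rows, is an exponential sum in $k$ that is nonzero at $k=0$, and hence infinitely often. This matrix is the value of $F(x(k))$ at zero signals, so Assumption 1 gives the claim.

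For $m=1$, Assumption 3(a) says that two tested rows of $A_1$ are linearly independent. For general $m$, it holds for almost all layers when $|O|\ge m+1$. Indeed, its failure is a Zariski-closed condition, and for $O=[m+1]$ the choice $A_lx=x_1e_l+x_2e_{l+1}$ gives the minors $x_1^m$ and $x_2^m$.

Part (c) holds if some layer is nonsingular. It also holds if the $d_i$ are distinct and every node has an outgoing edge. Without (b) or (c), part of the state has no effect on the data.

We address the following questions.

(i) Can testing data determine the susceptible levels of the tested nodes when the infection rates and delays are unknown?

(ii) When do the data determine the untested part of the network?

(iii) How long a record is needed?

(iv) How many nodes must be tested?

## III. Excitation Analysis

To compare two models with the same data, we will treat them as a single network. This section shows that distinct nodes of such a network eventually have algebraically independent states.

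### A. Preliminaries

**Definition 2.** A vector $d\in(\mathbb C\setminus\{0\})^N$ is *contracting* if its entries generate a torsion-free multiplicative group and $d^a\ne1$ for every nonzero $a\in\mathbb Z_{\ge0}^N$.

Every $d\in(0,1)^N$ is contracting.

**Lemma 1.** *Let $d$ be contracting and $D=\operatorname{diag}(d)$. The Zariski closure $\mathbb T$ of $\{D^k:k\ge k_1\}$ among invertible diagonal matrices is an irreducible group that does not depend on $k_1\ge0$. For some positive integers $w_j$, it contains $\tau^w:=\operatorname{diag}(\tau^{w_j})$ for all $\tau\ne0$.*

*Proof.* A closed subsemigroup of an algebraic group is a subgroup, so $\mathbb T$ is the closed group generated by $D$. Let $\Lambda=\{a\in\mathbb Z^N:d^a=1\}$. By [17, §8], $\mathbb T$ consists of the matrices $\operatorname{diag}(t)$ with $t^a=1$ for all $a\in\Lambda$. It is irreducible because $\mathbb Z^N/\Lambda$ is torsion-free. Since $\Lambda$ contains no nonzero nonnegative vector, Stiemke's theorem of the alternative [18] gives a positive integer vector $w$ orthogonal to $\Lambda$. ∎

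**Lemma 2.** *Let $v(k)\in\mathbb C^m$ and $\mathbb K_k=\mathbb K(v(0),\dots,v(k-1))$. If $mk-\operatorname{trdeg}(\mathbb K_k/\mathbb K)$ is bounded, then $v(k)$ is independent over $\mathbb K_k$ for all large $k$.*

*Proof.* This integer sequence is nondecreasing, so it is eventually constant. ∎

The next lemma states that $\mathbb C$ is $\aleph_1$-saturated.

**Lemma 3** [19, Ch. 4]**.** *Consider countably many constructible conditions, each involving finitely many of countably many complex unknowns. If every finite set of the conditions can be satisfied, then all can be satisfied at once.*

### B. Independence of the Node States

Consider (1) on $N$ nodes for $k\ge k_1$, with the more general rule

$$
\lambda(k)=\frac{\Phi(x(k))\,v(k)}{Q(x(k))},\qquad v(k)\in\mathbb C^m.\tag{4}
$$

Here $\Phi$ is an $N\times m$ polynomial matrix and $Q$ is a polynomial.

Call node $j$ *idle* if $\lambda_j(k)=0$ for all large $k$. Put two non-idle nodes $i,j$ in the same *class* if $\lambda_i(k)=\lambda_j(k)$ for all large $k$. Let $J_s$ contain one node from each class. Let $J_x$ contain, from each class, one node for each value of $d_j$ that occurs in the class.

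**Proposition 1.** *Suppose that $d$ is contracting, and that $Q(x(k))$ and all $s_j(k)$ are nonzero for $k\ge k_1$. Let $\mathbb K$ contain $d$, the state on day $k_1$, and the coefficients of $\Phi$ and $Q$. If $v(k_1),v(k_1+1),\dots$ are independent over $\mathbb K$, then*

$$
\big(s_{J_s}(k),\,x_{J_x}(k),\,v(k)\big)
$$

*is independent over $\mathbb K$ for all large $k$.*

*Proof.* See Appendix A. ∎

**Remark 2.** After increasing $k_1$ and adjoining the earlier inputs to $\mathbb K$, we may assume that the equalities defining idle nodes and classes hold from day $k_1$ on. The states of idle nodes then lie in $\mathbb K$. Within a class, $s_j(k)=\kappa s_i(k)$ for a constant $\kappa\in\mathbb K$. If also $d_i=d_j$, then $x_j-\kappa x_i$ is multiplied by $d_i$ each day, so it stays in $\mathbb K$. Thus every other coordinate is an affine function over $\mathbb K$ of its selected representative.

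**Corollary 1.** *Let $M$ satisfy Assumptions 1 and 2. For every finitely generated field $\mathbb K\subset\mathbb C$, the vector $(s(k),x(k),u(k))$ is independent over $\mathbb K$ for all large $k$. Moreover, the $\lambda_j(k)$ are distinct and nonzero for all large $k$.*

*Proof.* Adjoin $\theta$ to $\mathbb K$. Lemma 2 applies to $u$ because $\mathbb K$ has finite transcendence degree. Adjoin finitely many early signals and apply Proposition 1 with $\Phi=F$ and $Q=1$. Assumption 2 gives $J_s=J_x=[n]$. It also shows that the rows of $F$ are distinct and nonzero as polynomials, which gives the last claim. ∎

Let $\mathbb K_*=\mathbb Q(A_1,\dots,A_m,d)$, and let $k_0$ be the first day on which $(s(k),x(k))$ is independent over $\mathbb K_*$. Corollary 1 shows that $k_0$ is finite, and $k_0=0$ for almost every initial state. Substituting $u(k)=0$ shows that independence passes from day $k$ to day $k+1$. Therefore

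$$
(s(k),x(k),u(k))\text{ is independent over }\mathbb K_*\text{ for every }k\ge k_0.\tag{5}
$$

## IV. Identification from Testing Data

We compare the true model $M$ with a second model $M'$, whose quantities carry primes. To pass from infinite to finite records, we must allow $M'$ to be complex.

**Definition 3.** A *competitor* is as in Definition 1, with the same $m$, $\nu$ and tested set $O$, and with any number $n'$ of nodes. Its parameters and signals may be complex, and the condition $d'\in(0,1)^{n'}$ is replaced by the requirement that $(d,d')$ be contracting.

Every real model with the same $m$, $\nu$ and $O$ is a competitor. Competitors need not satisfy Assumptions 1–3.

### A. Tested and Revealed Nodes

**Definition 4.** Suppose that $F_O(x)$ has rank $m$ over the field $\mathbb C(x)$ of rational functions. For $W\supseteq O$, node $j$ is *seen from* $W$ if $[\,F_W(x)\ \ F_W(e_j)\,]$ has rank greater than $m$ over $\mathbb C(x)$. Starting from $W=O$, repeatedly add to $W$ the nodes seen from it. A node is *revealed* if it is seen at some stage.

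**Theorem 1.** *Let $M$ satisfy Assumptions 1 and 2, and let $F_{O\setminus\{i\}}(x)$ have rank $m$ over $\mathbb C(x)$ for every $i\in O$. Suppose that a competitor reproduces $c(k)$ for all $k\ge0$. Then, after its tested nodes are rescaled:*

1. *$\Pi_i'=\Pi_i$, $b_i'=b_i$ and $s_i'(k)=s_i(k)$ for all $i\in O$ and $k\ge0$.*
2. *For every revealed node $j$, the competitor has a node $j'$ with $d'_{j'}=d_j$ and $\lambda'_{j'}(k)=\lambda_j(k)$ for all large $k$.*

*Proof.* Rescale so that $\Pi_i'(0)=\Pi_i(0)$, and put $\mathbb K=\mathbb Q(\theta,\theta')$. Let $H(k)$ consist of the rows of $S(k)F(x(k))$ indexed by $O$, so that $\iota_O(k)=H(k)u(k)$. Define $H'(k)$ likewise.

*Step 1: The competitor's signals are eventually independent.* Choose $I\subset O$ with $|I|=m$ and $\det F_I\not\equiv0$. By Corollary 1, there is $k_2$ such that $H_I(k)$ is invertible for $k\ge k_2$. Define

$$
\begin{aligned}
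\mathbb L_k&=\mathbb K(u(0),\dots,u(k-1)),\\
\mathbb L_k'&=\mathbb L_{k_2}(u'(0),\dots,u'(k-1)).
\end{aligned}
$$

Solving (3) for $\iota_O(k)$ shows that its entries lie in $\mathbb L'_{k+1}$. Since $u(k)=H_I(k)^{-1}\iota_I(k)$ for $k\ge k_2$, induction gives $\mathbb L_k\subseteq\mathbb L_k'$. Lemma 2 therefore applies to both signal sequences. For all large $k$, $u(k)$ is independent over $\mathbb L_k$, and $u'(k)$ is independent over $\mathbb L_k'$.

*Step 2: The delays agree.* Expand

$$
\frac{\Pi_i(z)}{\Pi_i'(z)}=1+\sum_{t\ge1}g_i(t)z^t,\qquad
\frac{b_i-b_i'}{(1-z)\Pi_i'(z)}=\sum_{t\ge0}\varepsilon_i(t)z^t.
$$

Equality of the data means that $\iota_O'(k)=\iota_O(k)+\eta(k)$, where

$$
\eta_i(k)=\varepsilon_i(k)+\sum_{t<k}g_i(k-t)\iota_i(t)\in\mathbb L_k.
$$

Thus $H'(k)u'(k)-\eta(k)$ lies in the range of $H(k)$. Substitution for $u'(k)$ gives

$$
\operatorname{rank}[\,H(k)\ \ \eta(k)\ \ H'(k)\,]=m\quad\text{for all large }k.\tag{6}
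$$

Fix $i\in O$ and a large $k$. Replace $u(k)$ by $u(k)/\lambda_i(k)$, and mark the resulting quantities on day $k+1$ with a plus sign. Omitting the argument $k$, we get

$$
s_j^+=s_j(1-\lambda_j/\lambda_i),\qquad x_j^+=d_jx_j+s_j\lambda_j/\lambda_i.
$$

By Corollary 1, $s_j^+$ vanishes only for $j=i$. Moreover, $x^+$ is independent over $\mathbb K$, because $s$ is independent over $\mathbb K(x,u)$. The rank hypothesis now gives

$$
\operatorname{rank}H^+=m,\qquad\text{and row }i\text{ of }H^+\text{ is zero}.\tag{7}
$$

The entries of $[\,H(k+1)\ \ \eta(k+1)\,]$ are polynomials in $u(k)$ over $\mathbb L_k$. So the rank bound from (6) survives the replacement, and (7) forces $\eta_i^+=0$. The replacement increases $\iota_i(k)$ by $s_i(k+1)$, and hence

$$
0=\eta_i^+=\eta_i(k+1)+g_i(1)s_i(k+1).
$$

It follows that, for all large $k$,

$$
\varepsilon_i(k)+g_i(1)s_i(0)+\sum_{t<k}\big(g_i(k-t)-g_i(1)\big)\iota_i(t)=0.\tag{8}
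$$

If $r$ were the least index with $g_i(r)\ne g_i(1)$, then (8) would give $\iota_i(k-r)\in\mathbb L_{k-r}$. This is impossible, since for large $t$ the number $\iota_i(t)$ is a nonzero linear form in $u(t)$ over $\mathbb L_t$. Thus $g_i$ is constant.

The ratio $\Pi_i/\Pi_i'$ has no pole at $1$, so $g_i=0$. Then (8) shows that $(b_i-b_i')/((1-z)\Pi_i')$ is a polynomial, which forces $b_i'=b_i$. Consequently $\iota_O'=\iota_O$ on all days, and $s_i'(k)=s_i(k)+a_i$ with a constant $a_i\in\mathbb K$.

*Step 3: The offsets vanish.* For large $k$ we now have $u(k)=H_I(k)^{-1}H_I'(k)u'(k)$. Hence $[\,H(k+1)\ \ H'(k+1)\,]$ is polynomial in $u'(k)$ over $\mathbb L_k'$. Dividing $u'(k)$ by $\lambda_i(k)$ produces the replacement of Step 2. By (6) and (7), row $i$ of $H'^+$ vanishes, that is,

$$
a_i\,F_i'(D'x'+\iota'/\lambda_i)=0.
$$

Suppose that $a_i\ne0$. Since $1/\lambda_i=(s_i'-a_i)/(s_i'\lambda_i')$, we obtain

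$$
s_i'\lambda_i'\,F_i'(D'x')+(s_i'-a_i)\,F_i'(S'\lambda')=0\tag{9}
$$

on all late days.

Apply Proposition 1 and Remark 2 to $M'$, over $\mathbb L'_{k_1}$ for a large $k_1$. Node $i$ is not idle. On a late day, $s_i'$ is therefore transcendental over the field generated by $\mathbb L'_{k_1}$, $x'$, $u'$ and the susceptible levels outside the class of $i$. The susceptible levels inside that class are constant multiples of $s_i'$.

We may thus substitute $s_i'=a_i$ in (9). Since $\lambda_i'\ne0$, this gives $F_i'(D'x')=0$. Returning to (9) and using $s_i'-a_i=s_i\ne0$, we get $F_i'(\iota')=0$ as well. Hence $F_i'(x'(k+1))=0$ and $\iota_i(k+1)=0$, contrary to Corollary 1. So $a_i=0$, which proves part 1.

*Step 4: Revealed nodes have counterparts.* We now have $\lambda_O'=\lambda_O$, so on late days

$$
u=F_I(x)^{-1}F_I'(x')u'.
$$

The two models together form a system (4) on $n+n'$ nodes, with $v=u'$ and $Q=\det F_I(x)$. Apply Proposition 1 and Remark 2 to this system, over $\mathbb L'_{k_1}$ for a large $k_1$.

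Let $U$ be the set of nodes of $M$ that share a class with a node of $M'$. Let $V\subseteq U$ consist of those for which that node can be chosen with the same healing rate. Note that $O\subseteq U$.

Take a node $j\notin V$ of $M$. By Assumption 2, it is not idle, and no other node has both its class and its healing rate. So, for large $k$, $x_j(k)$ is transcendental over the field generated by $\mathbb K$, $x'(k)$, $u'(k)$ and the $x_i(k)$ with $i\ne j$. This field contains the entries of $\lambda_U(k)$, since they are also entries of $\lambda'(k)$.

The matrix $[\,F_U(x(k))\ \ \lambda_U(k)\,]$ has rank at most $m$. Substituting for $x_j(k)$ while keeping $\lambda_U(k)$ fixed, we find that

$$
\operatorname{rank}[\,F_U(x+e_j)\ \ F_U(x)u\,]\le m
$$

at $(x,u)=(x(k),u(k))$. By Corollary 1, this holds identically in $(x,u)$.

Both $F_U(x)$ and $F_U(x+e_j)$ have rank $m$ over $\mathbb C(x)$, so their column spaces coincide. That space contains the columns of their difference $F_U(e_j)$. Thus $j$ is not seen from $U$, nor from any $W$ with $O\subseteq W\subseteq U$. By induction, the sets in Definition 4 stay inside $U$, and all revealed nodes lie in $V$. ∎

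This answers question (i). If the detected fraction $\Pi_i(1)$ is known, as in [1], no rescaling remains at node $i$. The initial susceptible level that causes the persistent error in [1, Prop. 1] is then determined by the data.

**Remark 3.** For fixed $n'$, being a competitor and reproducing every $c(k)$ amount to countably many constructible conditions. By Lemma 3, any constructible property of $\theta'$ that follows from the full record already follows from a finite part of it.

### B. The Entire Network

**Lemma 4.** *Let Assumption 3(a) hold and $W\supseteq O$. If $R\in\mathbb C(x)^m$ and $F_W(x)R$ is a polynomial vector of degree at most one, then $R$ is constant. In particular, the column space of $F_W(x)$ contains no nonzero constant vector.*

*Proof.* By Cramer's rule, the product of $R$ with any $m\times m$ minor of $F_O$ is polynomial. The minors have no common factor, so $R$ is polynomial. The matrix $F_O$ is homogeneous of degree one and has rank $m$. Hence $\deg(F_OR)=\deg R+1$ when $R\ne0$, and both claims follow. ∎

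**Theorem 2.** *Let $M$ satisfy Assumptions 1–3. There is a finite $K\ge k_0$ with the following property. If a competitor with $n'\le n$ reproduces $c(0),\dots,c(K'-1)$ for some $K'\ge K$, then $n'=n$ and, after relabeling and rescaling:*

1. *$D'=D$, the layers of the two models have the same span, and $\Pi_i'=\Pi_i$ and $b_i'=b_i$ for all $i\in O$.*
2. *$s_O'(k)=s_O(k)$ for $0\le k\le K'$.*
3. *$s'(k)=s(k)$, $x'(k)=x(k)$ and $B'(k)=B(k)$ for $k_0\le k<K'$.*

*Proof.* Call a competitor *correct on day $k$* if $n'=n$ and, after some relabeling and rescaling, part 1 holds and the two states agree on day $k$. Projections of constructible sets are constructible, so this is a constructible condition.

*Step 1: The full record.* Suppose first that the data agree on all days. If $F_{O\setminus\{i\}}$ had rank below $m$, the column space of $F_O$ would contain $e_i$, contrary to Lemma 4. So Theorem 1 applies.

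Lemma 4 also shows that every node with an edge into $W\supseteq O$ is seen from $W$. By Assumption 3(b), the sets in Definition 4 reach $[n]$. By Assumption 3(c), every node has an outgoing edge. Hence all nodes are revealed.

The map $j\mapsto j'$ is injective by Assumption 2, so it is a bijection. It fixes $O$ because $\lambda_O'=\lambda_O$. Relabel so that $j'=j$. Each ratio $s_j'(k)/s_j(k)$ is eventually constant, and we rescale the untested nodes to make it $1$. On late days we then have $\iota'=\iota$, and therefore $x'(k)=x(k)+D^k\delta$ for a fixed $\delta$.

The vector $F'(x'(k))u'(k)=\lambda(k)$ lies in the range of $F(x(k))$. By substitution for $u'(k)$, so do all columns of $F'(x(k)+D^k\delta)$. Apply Corollary 1 to a field containing $\delta$ and the parameters of both models after rescaling. It shows that, for each large $k$, this inclusion holds over $\mathbb C(x)$ with $x(k)$ replaced by $x$. Lemma 4 gives a constant matrix $R$ such that

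$$
F'(x)=F(x)R,\qquad F'(D^k\delta)=0.
$$

Thus $u(k)=Ru'(k)$ on late days. Corollary 1 then shows that $R$ is invertible, so the spans of the layers agree.

It follows that $A_lD^k\delta=0$ for all large $k$. Since $D$ is invertible, the Cayley–Hamilton theorem extends this to all $k\ge0$, and so $\delta=0$. The competitor is therefore correct on all late days.

*Step 2: Forward propagation.* Suppose that a competitor is correct on a day $k\ge k_0$ and reproduces $c(0),\dots,c(k)$. Then $\iota_O'(k)=\iota_O(k)$ by (3). By (5), $F_O(x(k))$ has rank $m$, so $B'(k)=B(k)$. Hence the competitor is correct on day $k+1$, with the same labels and scales.

*Step 3: A finite record.* Suppose that, for arbitrarily large $K$, some competitor with $n'\le n$ reproduces $c(0),\dots,c(K-1)$ but is not correct on day $K$. We may take $n'$ to be the same for all these competitors. By Step 2, each is incorrect on every day from $k_0$ to $K$.

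Lemma 3 then gives a competitor that reproduces the full record and is incorrect on every day $k\ge k_0$. This contradicts Step 1. So there is a $K$ for which matching the first $K$ days forces correctness on day $K$. Step 2 extends this to day $K'$. Parts 1 and 2 follow, since $\iota_O'=\iota_O$ throughout the record.

*Step 4: Backward propagation.* Change basis so that the two models have the same layers. Suppose that their states agree on day $k+1$, where $k_0\le k<K'$. Omit the argument $k$, and write $s^+=s(k+1)$.

Let $J=\{j:\iota_j'\ne\iota_j\}$ and $W=[n]\setminus J\supseteq O$. By (1), the two models have the same $s_W$, $x_W$ and $\lambda_W$. For $j\in J$,

$$
0\ne d_j(x_j'-x_j)=\iota_j-\iota_j'
=s_j^+\left(\frac{\lambda_j}{1-\lambda_j}-\frac{\lambda_j'}{1-\lambda_j'}\right).
$$

So the entries of $s_J^+$ lie in $\mathbb K_*(x,u,x',u')$. By (5), they are independent over $\mathbb K_*(x,u)$. The field $\mathbb E=\mathbb K_*(x_W,\lambda_W)$ lies in both $\mathbb K_*(x,u)$ and $\mathbb K_*(x',u')$. Therefore

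$$
|J|\le\operatorname{trdeg}\big(\mathbb K_*(x',u')/\mathbb E\big)\le n+m-\operatorname{trdeg}(\mathbb E/\mathbb K_*).\tag{10}
$$

If $J$ is nonempty, some $j\in J$ has an edge into $W$ and is thus seen from $W$. The Jacobian of $\lambda_W$ with respect to $(u,x_j)$ is $[\,F_W(x)\ \ F_W(e_j)u\,]$, which then has generic rank $m+1$. By (5), $\operatorname{trdeg}(\mathbb E/\mathbb K_*)\ge|W|+m+1$, contrary to (10).

Hence $J$ is empty. The states agree on day $k$, and Step 2 gives $B'(k)=B(k)$. Backward induction proves part 3. ∎

This answers question (ii). The number of nodes is also determined, as the smallest number that fits the record. Symmetry, which is assumed in the control results of [1], reduces the scales to a single factor.

**Corollary 2.** *In Theorem 2, suppose that on some day $k_0\le k<K'$ both infection matrices are symmetric before rescaling, and $B(k)$ is irreducible. Then all scale factors are equal. If the models also have the same detected fraction at one tested node, the factors equal $1$.*

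*Proof.* Before rescaling, $B'(k)=B(k)\operatorname{diag}(\kappa)$. Symmetry gives $\kappa_i=\kappa_j$ whenever $B_{ij}(k)\ne0$. Finally, $\Pi_i'(1)=\kappa_i\Pi_i(1)$ for $i\in O$. ∎

The eradication law of [1] uses the quantities $s_i(k)\sum_jB_{ij}(k)$, which a common rescaling leaves unchanged. In the setting of Corollary 2, they are determined at every node for $k_0\le k<K'$, even when the detected fractions are unknown.

**Corollary 3.** *Let $M$ and $K$ be as in Theorem 2. Let $\mathcal P$ be a compact semialgebraic set of real $n$-node models, restricted to the first $K$ days, that contains $M$. There are $C,\alpha>0$ such that any least-squares fit in $\mathcal P$ to data with error at most $\epsilon$ lies within $C\epsilon^\alpha$ of a model that satisfies the conclusions of Theorem 2 with $K'=K$.*

*Proof.* The fitted data $c'$ satisfy $\|c'-c\|\le2\epsilon$. On $\mathcal P$, the function $\|c'-c\|$ and the distance to its zero set are continuous semialgebraic functions with the same zeros. Łojasiewicz's inequality [20, §2.6] bounds the second by a constant times a positive power of the first. ∎

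If the deterministic epidemic is observed through independent individual delays, as in [1], the reported proportion at a node of population $N_i$ has variance at most $1/N_i$. Corollary 3 then gives consistent estimation as the tested populations grow.

### C. Length of the Record

Theorem 2 gives no value for $K$. For generic networks with known delay laws, we obtain a polynomial bound.

Let $\mathcal A$ be a linear space of $m$-tuples of $n\times n$ matrices, defined by equations with rational coefficients. Examples are all tuples, symmetric tuples, and tuples with a prescribed pattern of zeros. Put $P=\dim\mathcal A+3n\le mn^2+3n$.

**Theorem 3.** *Let $M$ satisfy Assumptions 1–3, with $|O|=m+1$ and layers in $\mathcal A$. Suppose that the coordinates of its layers in a rational basis of $\mathcal A$, together with $d$, $s(0)$ and $x(0)$, are independent over $\mathbb Q$, as holds for almost every choice. Then $k_0=0$, and the conclusions of Theorem 2 hold with*

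$$
K=\lceil P^2\log_2(3m+2)\rceil
$$

*for all real $n$-node models that have layers in $\mathcal A$ and the true $\Pi_i$ and $b_i$.*

*Proof.* See Appendix B. ∎

This answers question (iii) for generic networks.

## V. Limits of Identification

**Proposition 2.** *Fix a model $M$ and a horizon $K$.*

1. *Suppose that $F_O(x(k))$ has rank $|O|$ for all $k<K$. Then every $\theta'$ sufficiently close to $\theta$ reproduces $c(0),\dots,c(K-1)$ with suitable signals.*
2. *Suppose that $F_O(x(k))$ has rank $m$ for all $k<K$. Then the same is true of every sufficiently small change in the healing rates of nodes that are not revealed.*

*In both cases the signals tend to the true ones as $\theta'\to\theta$, so strict sign and size constraints are preserved.*

*Proof.* For part 1, solve (3) with $b'$ and $\Pi'$ to find the required values $\iota_O'(k)$. They depend continuously on $\theta'$. With $H'$ as in the proof of Theorem 1, set

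$$
u'(k)=u(k)+H'(k)^\dagger\big(\iota_O'(k)-H'(k)u(k)\big),
$$

where $\dagger$ denotes the pseudoinverse. By induction on $k$, the matrix $H'(k)$ is close to $H(k)$ and has full row rank. So this choice works and is continuous in $\theta'$.

For part 2, let $W$ be the final set in Definition 4. Suppose that $x'(k)$ is close to $x(k)$ and differs from it only at unrevealed nodes. These nodes are not seen from $W$, so the range of $F_W(x'(k))$ lies in that of $F_W(x(k))$. Both ranges have dimension $m$, so they are equal. Choose $u'(k)$ with $\lambda_W'(k)=\lambda_W(k)$. This preserves $s_W$, the data, and the infected proportions at all revealed nodes, so the induction continues. ∎

If $|O|\le m$ and $x(0)\ne0$, then for almost all layers every $F_O(D^kx(0))$ has full row rank. Under Assumption 1, part 1 then applies for every $K$. Thus the generic number of tested nodes required is exactly $m+1$, whatever the size $n>m$ of the network. This answers question (iv).

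Part 2 shows that Definition 4 singles out the identifiable healing rates. For $m=1$ it also shows that Assumption 3(a) cannot be dropped, because proportional tested rows reveal no node.

We now let every edge vary separately. Symmetry alone may still give enough information.

**Corollary 4.** *Let $G$ be a connected undirected graph on $n\ge3$ nodes, with loops allowed, and let $O=[n]$. Consider the models with $s(k),x(k)>0$ and $\Pi_i(1)=1$ in which $B(k)$ is symmetric, with positive weights on the edges of $G$ and zeros elsewhere. Suppose that the true edge weights satisfy Assumption 1.*

1. *If $G$ is bipartite, a finite record determines $s(0)$, all healing rates and all delay laws within this family.*
2. *Otherwise, every finite record is consistent with all sufficiently close values of these quantities.*

*Proof.* Use the layer $e_ie_j^\top+e_je_i^\top$ for the edge $\{i,j\}$. The corresponding column of $\operatorname{diag}(x)F(x)$ is $x_ix_j(e_i+e_j)$. A vector is orthogonal to all the $e_i+e_j$ exactly when it takes opposite values at the two ends of every edge. If $G$ is not bipartite, $F(x)$ therefore has rank $n$ for $x>0$, and Proposition 2 applies.

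If $G$ is bipartite, the left kernel of $F(x)$ is spanned by $(\pm x_i)_{i\in[n]}$, with signs given by the bipartition. The columns belonging to a spanning tree form a basis of the range. So every trajectory in the family is also produced by the $m=n-1$ tree layers, with signals that may be negative.

Each new signal is the weight of a tree edge plus a linear combination of the non-tree weights, with coefficients in $\mathbb Q(x(k))$. Assumption 1 is therefore preserved. Since $n\ge3$, the rows of the tree matrix $F(x(0))$ have distinct nonempty supports, so Assumption 2 holds.

The kernel vector has no zero entry. Hence any $n-1$ rows are independent, and no $e_i$ lies in the range. For a tree edge $\{i,j\}$, the vector $e_i$ is a column of $F(e_j)$, so every node is revealed.

Theorem 1 now gives $\Pi'=\Pi$ and $s'=s$, with no rescaling because $\Pi_i'(1)=\Pi_i(1)$. Then $\lambda'=\lambda$, so $j'=j$ and $d'=d$. By Remark 3, a finite record suffices. ∎

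## VI. Example

Take the five Indiana cities of [1, Table I]. Let $A_1$ be the tabulated infection matrix, and multiply it by an unknown daily transmissibility $u(k)$ that satisfies Assumption 1.

For the initial state used there,

$$
A_1x(0)=10^{-4}\,(56,\,41,\,74,\,10,\,14)^\top,
$$

so Assumption 2 holds. The five rows of $A_1$ have different patterns of zeros, so any two satisfy Assumption 3(a). The graph is strongly connected and the healing rates are distinct, which gives parts (b) and (c).

Consequently, among models with at most five nodes, a finite record from any two cities determines both delay laws and all five healing rates. It also determines the infection matrices and the states of all five cities from day $k_0$ on, up to labels and scales. By Proposition 2, no finite record from a single city determines even that city's susceptible level.

## VII. Conclusion

When $m$ generic signals drive the infection rates of a nondegenerate SIR network, tests at $m+1$ nodes separate the depletion of susceptibles from changes in transmission. The same tests determine the delays and the untested part of the network, up to labels and scales. Generically, fewer tested nodes do not suffice.

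Several questions remain open. We assume constant healing rates, so identification during the feedback control of [1] is not covered. Special signal sequences, including constant ones, are excluded. We also give no efficient reconstruction algorithm and no bounds on the constants in Corollary 3. Reconstruction can be poorly conditioned even for static networks [6], so the population sizes needed in practice deserve separate study.

## Appendix

### A. Proof of Proposition 1

The input $v(k)$ is independent over the field generated by $\mathbb K$ and the earlier inputs. It therefore suffices to treat the state coordinates. We will empty the susceptible compartments one class at a time and show that the resulting Jacobian is nonsingular.

*Step 1: An invariant variety.* Regard the state on day $k$ as a rational function of the inputs. Let $Z_k\subseteq\mathbb C^{2N}$ be the Zariski closure of its image. This set is irreducible, and a polynomial over $\mathbb K$ vanishes on it exactly when it vanishes at $(s(k),x(k))$. One step with any input maps $Z_k\cap\{Q\ne0\}$ into $Z_{k+1}$.

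Let $L(s,x)=(s,Dx)$. The zero input gives $LZ_k\subseteq Z_{k+1}$. The irreducible varieties $L^{-k}Z_k$ therefore increase with $k$, so they equal a fixed variety $Y$ for all large $k$.

Let $\mathbb T$ and $w$ be as in Lemma 1. Consider the rows $\Phi_j(Ty)$ as functions of $(T,(s,y))$ on the irreducible variety $\mathbb T\times Y$. Every tail of the sequence $D^k$ is dense in $\mathbb T$. So, by substitution for $v(k)$, the rows of idle nodes vanish identically, and rows in the same class coincide. The rows indexed by $J_s$ are nonzero and pairwise distinct as functions.

We can therefore choose $v_0\in\mathbb C^m$ and $T_0\in\mathbb T$ such that, with $f=\Phi v_0$ and

$$
p=\prod_{a\in J_s}f_a\prod_{a,b\in J_s,\ a\ne b}(f_a-f_b),
$$

the function $p(T_0y)$ does not vanish identically on $Y$.

For $T\in\mathbb T$ and an amplitude $\alpha\in\mathbb C$, define the *move*

$$
\Psi_{T,\alpha}(s,y)=\big(s-\iota,\ y+(DT)^{-1}\iota\big),\qquad \iota_j=\alpha s_jf_j(Ty).
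$$

For $T=D^k$, this is one step of the system with input $\alpha Q(x)v_0$, written in the coordinates $y=D^{-k}x$. It maps $Y$ into $Y$ for all large $k$. By density, every move maps $Y$ into $Y$.

*Step 2: Emptying the classes.* Expand $p(\tau^wT_0y)=\sum_r\tau^rp_r(y)$. Let $r$ be the largest index for which $p_r$ does not vanish identically on $Y$. Choose $(s^0,y^0)\in Y$ with $p_r(y^0)\ne0$ and all $s_j^0\ne0$.

There is $\epsilon>0$ such that, for all sufficiently large $\tau$, the matrix $T_*=\tau^wT_0$ satisfies

$$
p(T_*y)\ne0\quad\text{whenever }(s,y)\in Y\text{ and }\|y-y^0\|_\infty\le\epsilon.\tag{11}
$$

Since all $w_j$ are positive, we may also take $\tau$ so large that

$$
2^N\|s^0\|_\infty\,\|(DT_*)^{-1}\|_\infty\le\epsilon.\tag{12}
$$

Start at $(s^0,y^0)$ and perform one *phase* per class. Among the classes not yet emptied, choose one whose representative $a\in J_s$ maximizes $|f_a(T_*y)|$. Apply the move with $T=T_*$ and $\alpha=1/f_a(T_*y)$. This sets $s=0$ on the class of $a$.

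Emptied and idle nodes have $\iota_j=0$, and all other nodes have $|\iota_j|\le|s_j|$. So each phase at most doubles $\|s\|_\infty$. By (12), $y$ stays within $\epsilon$ of $y^0$, and (11) applies in every phase. In particular, each phase is well defined and leaves $s$ nonzero on the remaining classes.

*Step 3: The Jacobian.* Consider the class of $a\in J_s$, and let $j_1,\dots,j_\ell$ be its members in $J_x$. Put $\zeta_a=(s_a,y_{j_1},\dots,y_{j_\ell})$. Under any sequence of moves from $(s^0,y^0)$, the members of this class satisfy $s_j=\kappa_js_a$ with $\kappa_j=s_j^0/s_a^0$. A move with matrix $T$ therefore changes $\zeta_a$ by $\iota_ah_a(T)$, where

$$
h_a(T)=\left(-1,\ \frac{\kappa_{j_1}}{d_{j_1}T_{j_1j_1}},\ \dots,\ \frac{\kappa_{j_\ell}}{d_{j_\ell}T_{j_\ell j_\ell}}\right).
$$

The numbers $1,d_{j_1},\dots,d_{j_\ell}$ are distinct. So the entries of $h_a$ are nonzero multiples of distinct characters of $\mathbb T$, and they are linearly independent. The vectors $h_a(T)$ thus span $\mathbb C^{\ell+1}$ as $T$ ranges over any dense subset of $\mathbb T$.

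Let $y$ be the value at the start of the phase of $a$. The set where $f_a(Ty)\ne0$ is open and contains $T_*$, so it is dense. Choose $T_1,\dots,T_\ell$ in this set so that $h_a(T_1),\dots,h_a(T_\ell),h_a(T_*)$ form a basis. Insert the identity moves $\Psi_{T_1,0},\dots,\Psi_{T_\ell,0}$ at the start of the phase. Do this for every class.

There are now $|J_s|+|J_x|$ moves. Differentiate the final values of the blocks $\zeta_a$ with respect to the amplitudes, at the amplitudes just chosen. Once $s_a=0$, later amplitudes have no effect on $\zeta_a$. The Jacobian is therefore block triangular.

Consider the diagonal block of $a$. At the end of its phase, the derivative of $\zeta_a$ with respect to the amplitudes of that phase is the product of

$$
[\,h_a(T_1)\ \cdots\ h_a(T_\ell)\ \ h_a(T_*)\,]
$$

and a triangular matrix with diagonal entries $s_af_a(T_1y),\dots,s_af_a(T_\ell y),s_af_a(T_*y)$. Here $s_a$ and $y$ are the values at the start of the phase. Both factors are invertible.

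Afterwards $s_a=0$, so each later move acts on a first-order perturbation of $\zeta_a$ by

$$
\delta\zeta_a\mapsto\delta\zeta_a+\mu\,\delta s_a\,h_a(T),\qquad \mu=\alpha f_a(Ty).
$$

This map has determinant $1-\mu$. Either $\mu=0$, or $\mu=f_a(T_*y)/f_b(T_*y)$ for another representative $b$, in which case $\mu\ne1$ by (11). Hence all diagonal blocks are invertible.

It follows that $Y$ projects onto a Zariski-dense subset of the space of selected coordinates. The same is true of $Z_k=L^kY$ for all large $k$. So no nonzero polynomial over $\mathbb K$ vanishes at $(s_{J_s}(k),x_{J_x}(k))$. ∎

### B. Proof of Theorem 3

The hypothesis gives $k_0=0$. Since $\Pi_i$ and $b_i$ are fixed, matching the data is the same as matching $\iota_O$.

Write $O=I\cup\{i_0\}$ with $|I|=m$, and put $v(k)=\iota_I(k)$ and $y(k)=\iota_{i_0}(k)$. Let $\xi(k)\in\mathbb C^P$ list the coordinates of the layers, $d$, $s(k)$ and $x(k)$.

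By Lemma 4 and (5), $H_I(k)$ is invertible for every $k$, and $u(k)=H_I(k)^{-1}v(k)$. The entries of $S(k)F(x(k))$ are cubic in $\xi(k)$. So $\xi(k+1)$ and $y(k)$ are rational functions of $\xi(k)$ over $\mathbb Q(v(k))$, with a common denominator and degrees at most $\Delta=3m+2$. Hence $y(k)$ has degree at most $\Delta^{k+1}$ in $\xi(0)$.

*Step 1: The record satisfies a recursion.* The numbers $\xi(0),v(0),v(1),\dots$ are independent over $\mathbb Q$. Let $\Omega$ be the field they generate. By (5), the numbers $\xi(1),v(1),v(2),\dots$ are independent too. The time shift is therefore a field embedding of $\Omega$ into itself, and it sends $y(k)$ to $y(k+1)$.

Let $\mathbb M_0=\mathbb Q(v(0),v(1),\dots)$ and $\mathbb M_k=\mathbb M_0(y(0),\dots,y(k-1))$. The shift maps $\mathbb M_k$ into $\mathbb M_{k+1}$. So if $y(k)$ is algebraic over $\mathbb M_k$, or lies in $\mathbb M_k$, the same holds at all later indices.

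Let $r\le P$ be the first index for which $y(r)$ is algebraic over $\mathbb M_r$. Complete $y(0),\dots,y(r-1)$ to a transcendence basis of $\Omega$ over $\mathbb M_0$, using coordinates of $\xi(0)$. By Bézout's inequality, the degree of $\Omega$ over the field generated by this basis is at most

$$
\prod_{k<r}\Delta^{k+1}\le\Delta^{P(P+1)/2}.
$$

The added coordinates remain independent over every $\mathbb M_k$, so the same bound holds for $[\mathbb M_k:\mathbb M_r]$ when $k\ge r$.

Each strict extension at least doubles this degree. The chain therefore stops growing by the index

$$
P+\tfrac12P(P+1)\log_2\Delta\le K.
$$

Thus every $y(k)$ lies in $\mathbb M_K$.

*Step 2: Uniqueness.* Consider the polynomial map over $\mathbb Q$ that sends $(\xi(0),u(0),\dots,u(K-1))\in\mathbb C^{P+mK}$ to $\iota_O(0),\dots,\iota_O(K-1)$. Let $\mathbb F$ be the field generated by its value at the true model, and let $q=\operatorname{trdeg}(\mathbb F/\mathbb Q)$. The true point has independent coordinates, so the image has dimension $q$.

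Let $\zeta'$ be the point given by a real model with the same first $K$ days of data. Let $\mathcal C$ be an irreducible component of the fiber that contains $\zeta'$. Then $\dim\mathcal C\ge P+mK-q$, and $\mathcal C$ is defined over the algebraic closure $\overline\Omega$ of the countable field $\Omega$. Choose a point $\zeta\in\mathcal C$ that is generic over $\overline\Omega$. Every polynomial equation over $\overline\Omega$ that holds at $\zeta$ then holds at $\zeta'$.

Let $v^+=(v(K),v(K+1),\dots)$, which is independent over $\mathbb F$. Since $\mathbb F\subseteq\mathbb Q(\zeta)$ and $\mathbb F(v^+)\subseteq\overline\Omega$,

$$
\operatorname{trdeg}\big(\mathbb Q(\zeta,v^+)/\mathbb Q(v^+)\big)\ge q+\dim\mathcal C\ge P+mK.
$$

So sending the true point to $\zeta$ and fixing $v^+$ defines a field embedding $\Omega\to\mathbb C$. It fixes $\mathbb M_K$, and hence every $v(k)$ and $y(k)$. Applying it to the true trajectory gives a complex trajectory $M_\zeta$ with nonzero susceptible levels and the same full record.

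Next we check that $M_\zeta$, with the true $\Pi_i$ and $b_i$, is a competitor. Suppose that $(d,d_\zeta)^a$ is a root of unity. The same equation holds at $\zeta'$, where $(d,d')\in(0,1)^{2n}$. So the root of unity is $1$, and $a$ cannot be a nonzero nonnegative vector. Thus $(d,d_\zeta)$ is contracting.

Theorem 2 now applies to $M_\zeta$ with $k_0=0$. After a relabeling, put $\kappa_j=s_{\zeta,j}(0)/s_j(0)$. Then $\kappa_i=1$ for $i\in O$, and

$$
d_\zeta=d,\qquad x_\zeta(0)=\operatorname{diag}(\kappa)x(0),\qquad
A_{\zeta,l}\operatorname{diag}(\kappa)\in\operatorname{span}\{A_1,\dots,A_m\}.
$$

These are polynomial equations in $\zeta$ over $\Omega$, so they also hold at $\zeta'$.

After relabeling and rescaling, the real model therefore has the true healing rates and initial state, and its layers lie in the true span. The argument of Step 2 in the proof of Theorem 2 gives equality of the states and of $B(k)$ for as long as the data agree. Finally, $B(0),\dots,B(m-1)$ span the true layers by Assumption 1, so the two spans are equal. ∎
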